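# Approximation guarantees and hardness for the multivariate subset scan

Claude

*Autonomous unpublished manuscript*

**Summary.** Linear time subset scanning finds the most anomalous set of locations in one data stream by sorting. With $N$ locations and $M$ streams, large searches have been left to heuristics. Let $K=\min(N,M)$, and suppose that each baseline is a location effect times a stream effect. For two-sided expectation-based Poisson and Gaussian scores, we give a polynomial time algorithm which comes within a factor $O(\log K)$ of the optimum when scores are summed over streams, and within $O(\log^2K)$ when counts are aggregated. The first guarantee also covers Kulldorff's multivariate statistic, maximized over all subsets. Both orders are optimal under the gap exponential time hypothesis, and no constant factor is possible unless P = NP. The restrictions matter. Under the same gap hypothesis, one-sided expectation-based scores admit no factor $K^{o(1)}$. With arbitrary baselines, a factor $K^{1-\varepsilon}$ is NP-hard for all the expectation-based scores.

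*Keywords*: Approximation algorithms; Event detection; Hardness of approximation; Multivariate scan statistics; Subset scan

## 1. Introduction

An emerging event often affects several data streams at once. An outbreak may raise the counts of a few symptoms in a few districts, with no single symptom or district standing out. To find it we must choose the locations and the streams together.

Neill (2012) showed that either choice is easy when the other is fixed. His linear time subset scanning (LTSS) property states that, for the usual likelihood ratio scores, an optimal subset consists of the records with the most extreme ratios of count to baseline. His Section 3.5 leaves the joint problem open. Later methods enumerate the $2^M$ subsets of streams or alternate between conditional maximizations (Neill *et al.*, 2013; McFowland *et al.*, 2013). Enumeration is infeasible for large $M$, and alternation guarantees only a local optimum.

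We ask how close to the joint optimum any efficient method can come. Table 1 gives our results. An algorithm has *ratio* $r$ if it always returns a subset scoring at least $1/r$ times the maximum. *Product baselines* have the form $b_{im}=p_iw_m$, as when expected counts are populations multiplied by stream-specific rates.

**Table 1.** Ratios of polynomial time algorithms, with $K=\min(N,M)$†

| Score | Baselines | Achievable | Impossible | Assumption |
|---|---|---|---|---|
| Two-sided, summed; Kulldorff's | Product | $O(\log K)$ | $o(\log K)$ | Gap-ETH |
| Two-sided, aggregated | Product | $O(\log^2K)$ | $o(\log^2K)$ | Gap-ETH |
| One-sided, summed or aggregated | Product | $K$ | $K^{o(1)}$ | Gap-ETH |
| One- or two-sided, summed or aggregated | Arbitrary | $K$ | $K^{1-\varepsilon}$ | P ≠ NP |

†Scores other than Kulldorff's are expectation-based Poisson or Gaussian. The assumption concerns only the 'Impossible' column. Gap-ETH is the gap exponential time hypothesis, stated in Section 4.

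The first two rows are our main contribution. The algorithm screens the locations by LTSS, solves a semidefinite relaxation and sorts the solution. It loses a logarithmic factor because the solution may spread its weight over many orders of magnitude, whereas the indicator of a subset has only one.

The lower bound shows that this loss is unavoidable. We encode a Boolean formula in a chain of linear maps. A satisfying assignment travels along the chain with all its non-zero entries equal to $\pm1$. If the formula is far from satisfiable, every vector loses a fixed fraction of its $\ell_4$-norm at each step, so a subset can gain from only a bounded stretch of the chain.

Section 2 defines the scores, Section 3 gives the algorithm and Section 4 proves the lower bounds. Section 5 discusses earlier work and consequences for two problems outside event detection.

## 2. Multivariate event detection

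### 2.1. Score functions

For location $i\le N$ and stream $m\le M$ we are given a rational count $c_{im}$ and a rational baseline $b_{im}>0$. Let $A$ be the matrix of excesses $a_{im}=c_{im}-b_{im}$. For a set $S$ of locations and a set $D$ of streams, let $C(S,D)$, $B(S,D)$ and $A(S,D)$ denote the sums over $S\times D$. We write $C(S,m)$ when $D=\{m\}$, and put $p(S)=\sum_{i\in S}p_i$ and $w(D)=\sum_{m\in D}w_m$. We assume that $K\ge2$.

The *two-sided* expectation-based Poisson and Gaussian scores are

$$f_{\rm P}(C,B)=C\log(C/B)+B-C,\qquad f_{\rm G}(C,B)=\frac{(C-B)^2}{2B}.$$

Poisson counts are non-negative. In the Gaussian case $c_{im}$ and $b_{im}$ stand for the variance-weighted counts and baselines of Neill (2012). The *one-sided* scores are set to 0 when $C\le B$. Empty sets score 0.

Burkom (2003) combined streams by aggregating counts, whereas Kulldorff *et al.* (2007) added scores. For each choice of $f$ this gives

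$$F_{\rm agg}(S,D)=f\{C(S,D),B(S,D)\},\qquad F_{\rm sum}(S)=\sum_m f\{C(S,m),B(S,m)\}.$$

Kulldorff's own multivariate statistic compares $S$ with its complement $S^c$. Discard streams without cases, and rescale each stream's baselines so that they add to its total count. This preserves product form. The statistic is then

$$F_{\rm Kul}(S)=\sum_{m:A(S,m)>0}\big[f_{\rm P}\{C(S,m),B(S,m)\}+f_{\rm P}\{C(S^c,m),B(S^c,m)\}\big].$$

### 2.2. Relations between the scores

We use three elementary facts.

(a) *Subadditivity.* Each $f$, one- or two-sided, is convex and positively homogeneous, and hence subadditive. Thus $F_{\rm agg}(S,D)\le F_{\rm sum}(S)$. For the same reason, the best single stream has ratio $M$ and the best single location has ratio $N$. LTSS therefore gives ratio $K$ for any baselines.

(b) *Poisson and Gaussian scores.* By Taylor's theorem, $f_{\rm P}=(C-B)^2/(2\xi)$ for some $\xi$ between $B$ and $C$. If $|a_{im}|\le b_{im}/2$ for all $i$ and $m$, then on every subset

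$$\tfrac23f_{\rm G}\le f_{\rm P}\le2f_{\rm G}. \tag{1}$$

Multiplying $A$ by a small positive constant achieves this condition and multiplies all Gaussian scores by a common factor. Algorithms therefore pass from Poisson to Gaussian scores, and lower bounds pass from Gaussian to Poisson scores, at the cost of a factor 3. Counts can be made integers by multiplying all counts and baselines by a common denominator.

(c) *Kulldorff's statistic.* After the rescaling, a stream with $A(S,m)\ne0$ is in excess in exactly one of $S$ and $S^c$. With the two-sided Poisson score on the right-hand side,

$$F_{\rm Kul}(S)+F_{\rm Kul}(S^c)=F_{\rm sum}(S)+F_{\rm sum}(S^c). \tag{2}$$

In particular, the maxima of $F_{\rm Kul}$ and $F_{\rm sum}$ are within a factor 2 of each other.

## 3. Approximate subset scanning

**Theorem 1.** For product baselines and the two-sided Poisson or Gaussian score, there is a deterministic polynomial time algorithm with ratio $O(\log K)$ for $F_{\rm sum}$ and ratio $O(\log^2K)$ for $F_{\rm agg}$. The implied constants are absolute.

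By inequality (1) it is enough to treat $f=f_{\rm P}$. Since $F_{\rm agg}$ is symmetric in locations and streams, we assume for that score that $M=K$. Throughout this section let

$$\ell=2\log(66K^3).$$

### 3.1. Bounds on the Poisson score

**Lemma 1.** Let $y=C/B-1$.

(a) We have $f(C,B)\le By^2$. If $y\ge0$, then also $f(C,B)\le By\log(1+y)$.

(b) We have $|C-B|\le2f+2\sqrt{fB}$, where $f=f(C,B)$. If $\psi\in[-1,1]^M$ and $\sum_mw_m\psi_m^2\le\tau$, then
$$|1_S^{\rm T}A\psi|\le2F_{\rm sum}(S)+2\sqrt{F_{\rm sum}(S)\,p(S)\,\tau}.$$

(c) If $\log(C/B)>\ell$, $C'\ge C-B$ and $0<B'\le12K^3B$, then $f(C',B')\ge f(C,B)/4$.

*Proof.* Part (a) follows from $f=B\{(1+y)\log(1+y)-y\}$ and $\log(1+y)\le y$.

For part (b), note that $f(C,B)=\sup_\theta\{\theta C-(e^\theta-1)B\}$. Hence $f(C,B)\ge\theta(C-B)-\theta^2B$ for $|\theta|\le1$. Apply this to stream $m$ with $\theta=t\psi_m$, where $|t|\le1$, and add. With $V=1_S^{\rm T}A\psi$ and $q=p(S)\tau$, we obtain $F_{\rm sum}(S)\ge tV-t^2q$. If $|V|\le2q$, taking $t=V/(2q)$ gives $F_{\rm sum}(S)\ge V^2/(4q)$. Otherwise $t=\operatorname{sgn}(V)$ gives $F_{\rm sum}(S)\ge|V|/2$. This proves the second claim. The same argument with $V=C-B$ and $q=B$ proves the first.

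For part (c), put $r=C/B>(66K^3)^2$. Then $C'\ge C/2$ and $C'/(eB')\ge r/(66K^3)\ge\sqrt r$. Thus

$$f(C',B')\ge C'\log\{C'/(eB')\}\ge\tfrac14C\log r\ge\tfrac14f(C,B).\qquad\square$$

### 3.2. The algorithm

The algorithm tries pairs $(\delta,\tau)$ of integer powers of 2, and returns the best candidate found. The analysis needs one pair which approximates two positive quantities from above within a factor 2. These quantities have logarithms bounded in absolute value by a polynomial in the input length, so polynomially many pairs suffice. For each pair we take three steps.

(a) *Screening.* For each stream $m$ and sign $\sigma$, list the locations with $p_i\le\delta$ and $\sigma a_{im}>0$ in decreasing order of $\sigma a_{im}/p_i$. This is the LTSS priority order. Let $P_{m\sigma}$ be the shortest initial segment with $p(P_{m\sigma})\ge M\delta$, or the whole list if there is no such segment. Let $U$ be the union of these segments. Let $U'$ consist of all streams for $F_{\rm sum}$, and of the streams with $w_m\le\tau$ for $F_{\rm agg}$.

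(b) *Relaxation.* Use lemma 3 below to approximate the maximum of $\phi^{\rm T}A\psi$ subject to
$$\phi\in[-1,1]^U,\qquad\psi\in[-1,1]^{U'},\qquad\sum_ip_i\phi_i^2\le\delta,\qquad\sum_mw_m\psi_m^2\le\tau. \tag{3}$$
Both vectors are extended by zeros.

(c) *Sorting.* Form the level sets $S_t^\pm=\{i:\pm\phi_i>t\}$ and $D_u^\pm=\{m:\pm\psi_m>u\}$ for $t,u\in(0,1)$. The candidates are the pairs $(P_{m\sigma},\{m\})$, the pair $(U,U')$ and the $O(NM)$ pairs of level sets. For $F_{\rm sum}$ only their sets of locations are used.

Let $G$ be the score that the algorithm returns.

**Lemma 2.** We have $p(U)\le3K^2\delta$. If $p(S)\le\delta$, then $C(U,m)\ge A(S,m)$ for every $m$. If also $\theta\in[-1,1]^M$ and $\sum_mw_m\theta_m^2\le\tau$, then

$$|1_{S\setminus U}^{\rm T}A\theta|\le2G+2\sqrt{G\delta\tau}. \tag{4}$$

*Proof.* Each location of $U$ has weight at most $\delta$, and each segment has weight at most $(M+1)\delta$. Thus $p(U)\le\min\{N,2M(M+1)\}\delta\le3K^2\delta$.

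Every $i\in S$ has $p_i\le\delta$. Let $P=P_{m+}$. If $P$ is the whole list, then $A(P,m)\ge A(S,m)$. Otherwise let $\lambda>0$ be the least value of $a_{im}/p_i$ on $P$. Then $A(P,m)-A(S,m)\ge\lambda\{p(P)-p(S)\}\ge0$. As counts are non-negative, in both cases $C(U,m)\ge A(P,m)\ge A(S,m)$.

Now let $i\in S\setminus U$ and $\sigma a_{im}>0$, and put $P=P_{m\sigma}$. Location $i$ comes after $P$ in the list, so $p(P)\ge M\delta$. Since $P$ is a candidate, lemma 1(b) gives

$$\frac{|a_{im}|}{p_i}\le\frac{|A(P,m)|}{p(P)}\le\frac{2G}{M\delta}+2\sqrt{\frac{Gw_m}{M\delta}}.$$

Multiply by $p_i|\theta_m|$ and add over $i$ and $m$. Inequality (4) follows because $\sum_m|\theta_m|\sqrt{w_m}\le\sqrt{M\tau}$. $\square$

For step (b) we use Grothendieck's inequality in the algorithmic form of Alon and Naor (2006). Given a rational matrix $(g_{im})$, one can find in deterministic polynomial time signs $\sigma_i$ and $\sigma'_m$ such that $\sum g_{im}\sigma_i\sigma'_m$ is at least an absolute positive constant times the maximum of $\sum g_{im}\langle u_i,v_m\rangle$ over unit vectors. The treatment of constraints on squared variables follows Nesterov (1998).

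**Lemma 3.** For an absolute constant $\kappa\in(0,1]$, a pair satisfying constraints (3) and attaining at least $\kappa$ times the maximum can be found in polynomial time.

*Proof.* Replace $\phi_i$ and $\psi_m$ by vectors $u_i$ and $v_m$ of norm at most 1, with $\sum p_i\|u_i\|^2\le\delta$ and $\sum w_m\|v_m\|^2\le\tau$. Maximizing $\sum a_{im}\langle u_i,v_m\rangle$ is a semidefinite relaxation, which we solve within a factor 2. Apply the result above to $g_{im}=\|u_i\|a_{im}\|v_m\|$, and take $\phi_i=\sigma_i\|u_i\|$ and $\psi_m=\sigma'_m\|v_m\|$. This pair is feasible and has the required value. A non-zero optimum is at worst exponentially small in a polynomial of the input length, so it suffices to round the norms down to polynomially many bits. $\square$

The next lemma is a weighted form of the level set argument of Bollobás and Nikiforov (2004) and Bilu and Linial (2006).

**Lemma 4.** We have $\phi=\int_0^1(1_{S_t^+}-1_{S_t^-})\,dt$ and

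$$\int_0^1\Big\{\sqrt{p(S_t^+)}+\sqrt{p(S_t^-)}\Big\}\,dt\le\sqrt{\ell\delta}.$$

For $F_{\rm agg}$, the same statements hold for $\psi$, with $w$ and $\tau$ in place of $p$ and $\delta$.

*Proof.* The identity holds co-ordinatewise. Put $\mu(t)=p(S_t^+)+p(S_t^-)$. The integrand is at most $\sqrt{2\mu(t)}$. Also $\mu(t)\le3K^2\delta$ and $\int_0^12t\mu(t)\,dt=\sum p_i\phi_i^2\le\delta$. The range $t\le1/K$ therefore contributes at most $\sqrt{6\delta}$. By the Cauchy–Schwarz inequality, the rest contributes at most $\sqrt{\delta\log K}$. Finally, $(\sqrt6+\sqrt{\log K})^2\le8+4\log K\le\ell$. The argument applies to $\psi$ because $w(U')\le K\tau$. $\square$

### 3.3. Proof of theorem 1

We may assume that the maximum score $F^*$ is positive.

*Summed scores.* Let $S$ be optimal and take $p(S)\le\delta<2p(S)$. Write $B_m=B(S,m)$ and $y_m=A(S,m)/B_m$. Call stream $m$ *extreme* if $y_m>e^\ell-1$.

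Suppose that the extreme streams contribute at least $F^*/2$. Lemma 2 gives $C(U,m)\ge A(S,m)$ and $B(U,m)\le6K^2B_m$. By lemma 1(c), $G\ge F_{\rm sum}(U)\ge F^*/8$.

Otherwise put $\theta_m=0$ for extreme streams and $\theta_m=\min(y_m/\ell,1)$ for the others. Let

$$V=1_S^{\rm T}A\theta=\sum_m\theta_mB_my_m.$$

By lemma 1(a), a stream which is not extreme scores at most $\ell\theta_mB_my_m$. Here we use the first bound if $y_m\le\ell$ and the second if $y_m>\ell$. Moreover $\theta_m^2\le\theta_my_m/\ell$ for every $m$. Hence

$$F^*\le2\ell V,\qquad p(S)\sum_mw_m\theta_m^2\le V/\ell.$$

Take $\tau$ between $\sum w_m\theta_m^2$ and twice this value, so that $\delta\tau\le4V/\ell$. The pair $(1_{S\cap U},\theta)$ satisfies constraints (3). By lemmas 2 and 3,

$$\phi^{\rm T}A\psi\ge\kappa\big(V-2G-2\sqrt{G\delta\tau}\big). \tag{5}$$

Every level set of $\phi$ scores at most $G$, so lemmas 1(b) and 4 give

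$$\phi^{\rm T}A\psi\le4G+2\sqrt{G\ell\delta\tau}.$$

Combining the two bounds yields $\kappa V\le6G+8\sqrt{GV}$. Thus $V=O(G)$ and $F^*=O(\ell G)$.

*Aggregated counts.* Let $(S,D)$ be optimal, with count $C$ and baseline $B$. Take $p(S)\le\delta<2p(S)$ and $w(D)\le\tau<2w(D)$. Then $D\subseteq U'$ and $\delta\tau\le4B$. By lemma 2, $C(U,U')\ge C-B$ and $B(U,U')\le12K^3B$. If $C/B>e^\ell$, lemma 1(c) gives $G\ge F^*/4$.

Otherwise let $V=|C-B|$. Lemma 1(a) gives $F^*\le\min(\ell V,V^2/B)$, where for $C<B$ we use $V\le B$. Inequality (5) holds with $\theta=\operatorname{sgn}(C-B)1_D$. Expanding both $\phi$ and $\psi$ into level sets, we obtain from lemmas 1(b) and 4 that

$$\phi^{\rm T}A\psi\le8G+2\ell\sqrt{G\delta\tau}.$$

Therefore $\kappa V\le10G+8\ell\sqrt{GB}$. Either $V=O(G)$ or $V^2/B=O(\ell^2G)$, and in both cases $F^*=O(\ell^2G)$. $\square$

### 3.4. Extensions

**Corollary 1.** For product baselines, $F_{\rm Kul}$ can be maximized over all subsets with ratio $O(\log K)$ in polynomial time.

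*Proof.* Apply theorem 1 to the rescaled baselines, return the better of $S$ and $S^c$, and use equation (2). $\square$

**Corollary 2.** If we are given $p$ and $w$ with $p_iw_m/\Lambda\le b_{im}\le p_iw_m$, then theorem 1 holds with its ratios multiplied by $2\Lambda$.

*Proof.* Raise each baseline to $p_iw_m$ and raise the count by the same amount. A subset with excess $V$ and baseline $B$ now has baseline $B'\in[B,\Lambda B]$. We claim that its score does not increase, and that it falls by a factor of at most $2\Lambda$. This is clear for $f_{\rm G}$. For the Poisson score,

$$f_{\rm P}(B+V,B)=V^2\int_0^1\frac{1-s}{B+sV}\,ds,$$

which proves the first claim, and the second when $V\ge0$. When $V<0$, the old score is at most $V^2/B$ and the new score is at least $V^2/(2B')$. $\square$

Theorem 1 also applies under the fixed neighbourhood and fixed radius constraints of Neill (2012). We run the algorithm in each neighbourhood, and $N$ is replaced by the largest neighbourhood size.

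## 4. Limits of efficient subset scanning

We reduce from the following problem. Given a formula with $n$ clauses of three literals each, distinguish the *yes* case, in which it is satisfiable, from the *no* case, in which every assignment violates at least $\gamma n$ clauses. This is NP-hard for some rational $\gamma\in(0,1)$ (Arora *et al.*, 1998). Gap-ETH asserts that, for some $\gamma>0$ and $c>0$, it cannot be solved in time $O(2^{cn})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

We state the results for deterministic algorithms. They hold for randomized algorithms under the randomized versions of the assumptions.

**Theorem 2.** Consider the two-sided Poisson or Gaussian score. Let $d=1$ for $F_{\rm sum}$ and $F_{\rm Kul}$, and $d=2$ for $F_{\rm agg}$. Even when $N=M$, no polynomial time algorithm has

(a) constant ratio for equal baselines, unless P = NP,

(b) ratio $(\log K)^{d-\varepsilon}$ for equal baselines and a fixed $\varepsilon>0$, unless every problem in NP can be solved in quasi-polynomial time, or

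(c) ratio $o(\log^dK)$ for product baselines, unless Gap-ETH fails.

### 4.1. Encoding a formula in a linear map

Call a vector *ternary* if its entries lie in $\{-1,0,1\}$, and let $|h|$ be the number of non-zero entries of $h$.

**Lemma 5.** There is a constant $\rho=\rho(\gamma)<1$ for which the following holds. From a formula we can construct in polynomial time a rational $36n\times12n$ matrix $T$ such that

(a) $\|Tx\|_2\le\|x\|_2$ for all $x$,

(b) in the yes case, some ternary $g$ has $Tg$ ternary and $|g|=|Tg|=12n$, and

(c) in the no case, $\|Tx\|_4\le\rho\|x\|_4$ for all $x$.

*Proof.* We first make a standard substitution. For each clause $a\vee b\vee c$, introduce new variables $u_1,\dots,u_4$, and require exactly one true literal in each of

$$(\neg a,u_1,u_2),\qquad(b,u_2,u_3),\qquad(\neg c,u_3,u_4).$$

These three constraints can be met if and only if the clause is true. We obtain $3n$ constraints, and in the no case every assignment violates at least $\gamma n$ of them.

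Represent true by $1$ and false by $-1$. Add one new variable $x_0$ as a fourth literal to every constraint. When $x_0=1$, a constraint holds exactly when its four literal values add to 0.

The input co-ordinates of $T$ are the $12n$ occurrences of literals. Let $\Pi$ be the orthogonal projection onto the vectors obtained by assigning real values to the variables, where negation changes the sign. Up to signs, $\Pi$ averages over the occurrences of each variable. It therefore increases neither $\|\cdot\|_2$ nor $\|\cdot\|_4$.

Let $y=(y_0,y_1,y_2,y_3)$ be the block belonging to one constraint, with $y_0$ the occurrence of $x_0$. Define $Hy\in\mathbb R^{12}$ to consist of four copies of each of

$$z_1=\frac{y_0+y_1-y_2-y_3}4,\qquad z_2=\frac{y_0-y_1+y_2-y_3}4,\qquad z_3=\frac{y_0-y_1-y_2+y_3}4.$$

The map $T$ applies $\Pi$ and then applies $H$ to every block. Since

$$\|Hy\|_2^2=\|y\|_2^2-(y_0+y_1+y_2+y_3)^2/4,$$

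part (a) holds. If $y$ has two entries $1$ and two entries $-1$, then one $z_r$ is $\pm1$ and the others are 0. This gives part (b).

For part (c), observe that

$$\|Hy\|_4^4=4\sum_rz_r^4\le\tfrac14\|Hy\|_2^4\le\tfrac14\|y\|_2^4\le\|y\|_4^4.$$

Equality throughout requires the entries of $y$ to have sum 0 and equal absolute values. Call $y$ *good* if it has two positive and two negative entries and $|y_r|<2|y_0|$ for all $r$. The good vectors form an open cone containing all non-zero cases of equality. By compactness, there is an absolute constant $c_0\in(0,1)$ such that $\|Hy\|_4^4\le(1-c_0)\|y\|_4^4$ whenever $y$ is not good.

Now consider the blocks of $\Pi x$, which share the same value $y_0$. If $y_0=0$, none is good. Otherwise give each variable the sign of its value multiplied by the sign of $y_0$, treating zeros arbitrarily. This assignment satisfies every constraint with a good block, so at least $\gamma n$ blocks are not good. These blocks contribute at least $\gamma ny_0^4$ to $\|\Pi x\|_4^4$, whereas the good blocks contribute at most $3n\times49y_0^4$. In either case, the blocks which are not good carry at least a fraction $\gamma/148$ of the total. Part (c) follows with $\rho^4=1-c_0\gamma/148$. $\square$

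### 4.2. Amplification along a chain

Regard the input and output co-ordinates of $T$ as disjoint alphabets $\mathcal I$ and $\mathcal O$. Fix $L\ge1$. For $j=0,\dots,L$, let $\Omega_j=\mathcal O^j\times\mathcal I^{L-j}$, and let $\Omega$ be the union of these disjoint sets of words.

Let $T_j:\mathbb R^{\Omega_{j-1}}\to\mathbb R^{\Omega_j}$ apply $T$ in position $j$ and the identity elsewhere. It is a direct sum of copies of $T$, so it inherits parts (a) and (c) of lemma 5. Define the symmetric matrix $Q$ on $\Omega$ by the blocks

$$Q_{jj}=I,\qquad Q_{kj}=T_kT_{k-1}\cdots T_{j+1}\quad(k>j).$$

**Lemma 6.** The matrix $Q$ is positive semidefinite. In the yes case, some non-zero ternary $h$ has $h^{\rm T}Qh=(L+1)|h|$. In the no case, every ternary $h$ has $h^{\rm T}Qh\le\Gamma|h|$, where $\Gamma=(1+\rho)/(1-\rho)$.

*Proof.* Let $Z_0$ be a standard Gaussian vector, and let $Z_j=T_jZ_{j-1}+\epsilon_j$, with independent centred Gaussian innovations of covariance $I-T_jT_j^{\rm T}$. These are valid covariances by lemma 5(a). Then $Q$ is the covariance matrix of $(Z_0,\dots,Z_L)$.

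In the yes case, let the part of $h$ on $\Omega_j$ be $h_j=(Tg)^{\otimes j}\otimes g^{\otimes(L-j)}$. Each $h_j$ is ternary with $|h_j|=(12n)^L$, and $T_jh_{j-1}=h_j$. Hence $h^{\rm T}Qh=(L+1)^2(12n)^L=(L+1)|h|$.

In the no case, put $s_j=|h_j|$. For $k>j$, Hölder's inequality and lemma 5(c) give

$$h_k^{\rm T}Q_{kj}h_j\le\rho^{k-j}\|h_k\|_{4/3}\|h_j\|_4=\rho^{k-j}s_k^{3/4}s_j^{1/4}\le\rho^{k-j}\,\frac{3s_k+s_j}4.$$

Adding over all blocks gives $h^{\rm T}Qh\le\{1+2\rho/(1-\rho)\}\sum_js_j$. $\square$

The gap is of order $L$, whereas $\log|\Omega|$ is of order $L\log n$. To remove the factor $\log n$, we merge words.

The *type* of a word is its multiset of letters, which determines the set $\Omega_j$ containing it. Let $p_\alpha$ be the number of words in $\Omega$ of type $\alpha$. Let $\bar Q_{\alpha\beta}$ be the sum of $Q_{xy}$ over words $x$ of type $\alpha$ and $y$ of type $\beta$.

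A vector $h$ indexed by types can be viewed as a vector on $\Omega$ which is constant on types, and the two quadratic forms then agree. The vector used in the yes case is constant on types, because its entry at a word is a product over the letters. Thus $\bar Q$ is positive semidefinite and

$$\max_{h\ne0\ \text{ternary}}\frac{h^{\rm T}\bar Qh}{\sum_\alpha p_\alpha h_\alpha^2}\quad\begin{cases}\ge L+1&\text{in the yes case,}\\ \le\Gamma&\text{in the no case.}\end{cases} \tag{6}$$

We need not list $\Omega$ to compute $\bar Q$. Within each block, $Q_{xy}$ is a product of one factor per position. The sums can therefore be accumulated position by position, recording only the types of the two prefixes. The time is polynomial in $n$ and in $\binom{48n+L}{L}$, the number of multisets of at most $L$ letters.

Expression (6) also holds without merging, with $\bar Q=Q$ and all $p_\alpha=1$.

### 4.3. Proof of theorem 2

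We construct Gaussian instances from either version of $\bar Q$. The locations are the pairs $(\alpha,\sigma)$ with $\sigma=\pm1$, and $(\alpha,\sigma)$ has weight $p_\alpha$. A set $S$ of locations defines the ternary vector

$$h_\alpha=\sum_{\sigma:(\alpha,\sigma)\in S}\sigma,$$

which satisfies $\sum p_\alpha h_\alpha^2\le p(S)$. Every ternary vector arises from some $S$ for which equality holds.

*Aggregated counts.* Index the streams by pairs $(\beta,\sigma')$ in the same way. Use excesses $\sigma\sigma'\bar Q_{\alpha\beta}$ and baselines $p_\alpha p_\beta$. If $D$ defines the vector $h'$, the Cauchy–Schwarz inequality for $\bar Q$ gives

$$F_{\rm agg}(S,D)=\frac{(h^{\rm T}\bar Qh')^2}{2p(S)p(D)}\le\frac12\,\frac{h^{\rm T}\bar Qh}{p(S)}\,\frac{h'^{\rm T}\bar Qh'}{p(D)},$$

with equality when $D=S$. By expression (6), the maximum is at least $(L+1)^2/2$ in the yes case and at most $\Gamma^2/2$ in the no case.

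*Summed scores.* Gaussian elimination gives a rational factorization $\bar Q=Y\Delta Y^{\rm T}$ with $\Delta$ diagonal and non-negative. Round each non-zero $\sqrt{\Delta_{\beta\beta}}$ up to a power of 2, and multiply the columns of $Y$ by the resulting numbers, using 0 where $\Delta_{\beta\beta}=0$. This gives a square rational matrix $X$ with

$$h^{\rm T}\bar Qh\le\|X^{\rm T}h\|_2^2\le4h^{\rm T}\bar Qh.$$

Use excesses $\sigma\sigma'X_{\alpha\beta}$ and baselines $p_\alpha$. Then $F_{\rm sum}(S)=\|X^{\rm T}h\|_2^2/p(S)$. The maximum is at least $L+1$ in the yes case and at most $4\Gamma$ in the no case.

In both constructions $N=M$. The baselines have product form, and they are equal if we do not merge. Inequality (1) transfers the gaps to the Poisson score. All row and column sums of $A$ vanish, so $F_{\rm Kul}$ requires no rescaling and equation (2) transfers the second gap to it. In each case there is thus a constant $c_1=c_1(\gamma)>0$ such that an algorithm with ratio below $c_1L^d$ distinguishes yes from no. It remains to choose $L$.

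For part (a), take $L$ to be a large constant and do not merge. The instance has polynomial size.

For part (b), take $L=\lceil(\log n)^r\rceil$ and do not merge. The instance has quasi-polynomial size, and $\log K=\Theta(L\log n)$. Hence $L=\Theta\{(\log K)^{r/(r+1)}\}$, and a large constant $r$ gives the claim.

For part (c), take $L=\lceil\eta n\rceil$ for a constant $\eta\in(0,1)$ and merge. Then

$$K\le2\binom{48n+L}{L}\le2(49e/\eta)^L.$$

Since $\eta\log(49e/\eta)\to0$ as $\eta\to0$, we can fix $\eta$ so small that constructing the instance and running the supposed algorithm take time $O(2^{cn})$. For this $\eta$ we have $K\to\infty$ and $\log K=O(L)$. A ratio $o(\log^dK)$ is therefore below $c_1L^d$ for all large $n$, which contradicts Gap-ETH. $\square$

### 4.4. One-sided scores

With a single stream, searching only for increases is as easy as searching for changes in both directions. With many streams it is much harder.

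**Theorem 3.** For the one-sided Poisson or Gaussian score, and for either $F_{\rm sum}$ or $F_{\rm agg}$, no polynomial time algorithm has

(a) constant ratio for equal baselines, unless P = NP,

(b) ratio $\exp\{(\log K)^{1-\varepsilon}\}$ for equal baselines and a fixed $\varepsilon>0$, unless every problem in NP can be solved in quasi-polynomial time, or

(c) ratio $K^{o(1)}$ for product baselines, unless Gap-ETH fails.

*Proof.* Let $\Sigma$ be the set of $3n$ occurrences of literals in the formula. Two distinct occurrences *conflict* if they share a clause or are complementary. The largest conflict-free set has size $n$ in the yes case and at most $(1-\gamma)n$ in the no case. Let $J$ be the matrix of 1s on $\Sigma$, and put

$$R=(1-\xi)I+(\xi/n)J,\qquad\xi=\gamma/7.$$

In the no case, suppose that no element of $S_1\subseteq\Sigma$ conflicts with an element of $D_1\subseteq\Sigma$. We claim that the $S_1\times D_1$ submatrix of $R$ has spectral norm at most $\rho_1=1-\xi\gamma^2$.

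Let $u$ and $v$ be unit vectors supported on $S_1$ and $D_1$. Let $s$ and $s'$ be the norms of their parts outside $S_1\cap D_1$, and put $t=\{(s^2+s'^2)/2\}^{1/2}$. Then $u^{\rm T}v\le1-t^2$. The intersection is conflict free, so $|\sum_iu_i|/\sqrt n\le\sqrt{1-\gamma}+\sqrt3\,s$, and similarly for $v$. Hence

$$u^{\rm T}Jv/n\le\big(\sqrt{1-\gamma}+\sqrt3\,t\big)^2\le(1+\gamma)(1-\gamma)+3(1+1/\gamma)t^2\le1-\gamma^2+6t^2/\gamma.$$

Since $6\xi/\gamma\le1-\xi$, we obtain $u^{\rm T}Rv\le\rho_1$, as claimed.

Index both locations and streams by $\Sigma^L$, with unit baselines. Give a pair of words the excess $-(3n)^{2L}$ if they conflict in some position, and its entry in $R^{\otimes L}$ otherwise. Consider the one-sided Gaussian score.

In the yes case, let $E$ be a conflict-free set of size $n$. The $E\times E$ submatrix of $R$ has unit row sums, so $F_{\rm agg}(E^L,E^L)=1/2$.

In the no case, fix $S$ and let $D=\{m:A(S,m)>0\}$. All positive excesses are at most 1, so $S\times D$ contains no conflicting pair. Let $S_j$ and $D_j$ be the sets of letters in position $j$. No element of $S_j$ conflicts with an element of $D_j$. The $S\times D$ submatrix of $A$ is a submatrix of the tensor product of the $S_j\times D_j$ submatrices of $R$, so its norm is at most $\rho_1^L$. Thus $F_{\rm sum}(S)\le\rho_1^{2L}/2$.

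As $F_{\rm agg}\le F_{\rm sum}$, both scores have a gap of at least $\rho_1^{-2L}$.

We may also merge locations and streams by type, adding their excesses and baselines. The baselines become $p_\alpha p_\beta$, where $p_\alpha$ now counts the words of type $\alpha$ in $\Sigma^L$. Merging locations restricts the search, and merging streams cannot increase $F_{\rm sum}$, by subadditivity. The set $E^L$ is a union of types, so the gap survives. The matrix $A$ is a linear combination of three tensor powers, those of $J$, of the indicator of non-conflict, and of $R$ with its conflicting entries set to 0. Its merged entries can therefore be computed as in Section 4.2.

The three choices of $L$ in Section 4.3, together with inequality (1), complete the proof. $\square$

### 4.5. Arbitrary baselines

**Theorem 4.** With arbitrary baselines, ratio $K^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. This holds for $F_{\rm sum}$ and $F_{\rm agg}$, with one- or two-sided Poisson or Gaussian scores.

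*Proof.* Take a graph on $K$ vertices with independence number $\alpha$, and let $A$ be the identity matrix. Use baseline 1 on the diagonal, $K$ on edges and $1/K$ elsewhere. The one- and two-sided scores coincide.

For the Gaussian score, stream $m$ contributes to $F_{\rm sum}(S)$ only if $m\in S$. It contributes at most $1/2$, and at most $1/(2K)$ if it has a neighbour in $S$. Hence $F_{\rm sum}\le(\alpha+1)/2\le\alpha$. A maximum independent set $S$ gives

$$F_{\rm agg}(S,S)\ge\frac{\alpha^2}{2(\alpha+\alpha^2/K)}\ge\frac\alpha4.$$

Both maxima thus lie in $[\alpha/4,\alpha]$. Approximating $\alpha$ within $K^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman, 2007). Inequality (1) covers the Poisson score. $\square$

## 5. Comparison with related methods

For the two-sided Gaussian score with equal baselines, maximizing $F_{\rm agg}$ amounts to computing the discrepancy $\max|A(S,D)|/\sqrt{|S||D|}$. Thresholding singular vectors approximates this within logarithmic factors (Bollobás and Nikiforov, 2004; Bilu and Linial, 2006). Theorem 1 handles Poisson counts and unequal populations, with a ratio that depends only on the smaller dimension. Theorem 2 shows that, for product baselines and under Gap-ETH, the logarithmic loss is shared by every polynomial time method.

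Bhaskara and Vijayaraghavan (2011) proved hardness for $\ell_p$ operator norms by a gadget with a reference variable, followed by tensor powers. Lemma 5 follows their idea, but its map is also an $\ell_2$-contraction which carries a ternary vector to a ternary vector of the same norm. This is what permits the chain in lemma 6. Repeating a test a linear number of times under Gap-ETH is in the spirit of Manurangsi and Raghavendra (2017).

The one-sided aggregated problem contains the maximum edge biclique problem, for which Manurangsi (2018) obtained nearly linear hardness from the small set expansion hypothesis. Theorem 3 gives smaller factors, but it does not use that hypothesis and it also covers summed scores. Work on planted submatrices (Ma and Wu, 2015; Knight and Chhor, 2026) concerns testing under a random model, rather than maximizing the score of a given data set.

Our results also apply to two problems outside surveillance. The first is to split the rows of a contingency table into two groups so as to maximize the information gain, i.e. the mutual information between group and column. This is the basic step in growing a classification tree from a categorical predictor. Laber *et al.* (2018) approximated the impurity which remains after the split, but such a guarantee gives no ratio for the gain.

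**Corollary 3.** The binary split of an $N\times M$ table with the largest information gain can be approximated with ratio $O(\log K)$ in polynomial time. A constant ratio is NP-hard, and ratio $o(\log K)$ is impossible in polynomial time under Gap-ETH.

*Proof.* Take as baselines the products of the margins divided by the total count. The gain is then proportional to $F_{\rm sum}(S)+F_{\rm sum}(S^c)$, so theorem 1 applies. The instances of Section 4.3 have exactly these baselines, because the row and column sums of $A$ vanish. $\square$

The second problem is to maximize $h^{\rm T}Wh/|h|$ over non-zero ternary $h$, for a symmetric matrix $W$ with zero diagonal. Bhaskara *et al.* (2012) studied it under the name QP-Ratio, and obtained hardness for every constant factor from conjectures stronger than P ≠ NP.

**Corollary 4.** QP-Ratio is NP-hard to approximate within any constant factor.

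*Proof.* Apply lemma 6 with $W=Q-I$ and constant $L$. The optimum is at least $L$ in the yes case and at most $\Gamma-1$ in the no case. $\square$

## 6. Conclusions

Unless P = NP, the exact and efficient optimization that LTSS provides for one stream does not extend to many. For two-sided expectation-based scores with product baselines, the best polynomial time ratio under Gap-ETH has order $\log K$ when scores are summed and $\log^2K$ when counts are aggregated. For Kulldorff's unconstrained statistic with product baselines, it has order $\log K$. Restricting the expectation-based scores to increases, or allowing arbitrary baselines, makes approximation substantially harder.

These are worst case results, and they are consistent with the good performance of alternating methods on real data. Our algorithm solves semidefinite programmes, so it does not share the near linear running time of LTSS, and we have not evaluated it empirically. Two questions remain open: whether the same ratios can be attained in near linear time, and whether the sharp lower bounds follow from P ≠ NP alone.
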